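# Computing second-order points under equality constraints: how much does infinite smoothness help?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations are needed to compute an approximate second-order critical point of a smooth function under smooth equality constraints. We assume that the constraints are uniformly regular in a region containing the feasible set and the initial point, and that the derivatives of the data are bounded there. All bounds are independent of the dimension. In this setting, Goyens, Eftekhari and Boumal obtained the rate $\mathcal O(\varepsilon^{-3})$ with Fletcher's augmented Lagrangian. We prove that the optimal rate for methods which evaluate two derivatives is $\Theta(\varepsilon^{-2})$. With first- and second-order tolerances $\varepsilon_1\le\varepsilon_2$, it is $\Theta(\varepsilon_1^{-4/3}+\varepsilon_2^{-2})$. For methods which evaluate $q\ge3$ derivatives, at the balanced tolerances $\varepsilon_2=\varepsilon_1^{(q-1)/q}$, it is $\Theta(\varepsilon_1^{-(q+1)/q})$, so additional smoothness gives these methods nothing. The lower bounds hold for randomized algorithms, on a unit sphere of large dimension, with the derivatives of every order bounded independently of the tolerances.

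## 1 Introduction

Let $\mathcal E$ be a Euclidean space, and let $f\colon\mathcal E\to\mathbb R$ and $h\colon\mathcal E\to\mathbb R^m$ be of class $C^\infty$. We are interested in the problem

$$\min_x f(x)\quad\text{subject to}\quad h(x)=0. \tag{P}$$

Goyens, Eftekhari and Boumal (2022) defined approximate second-order critical points of (P) through the geometry of the level sets of $h$. They compute such points in $\mathcal O(\varepsilon^{-3})$ iterations by applying gradient steps and eigensteps to a penalty function of Fletcher (1970). They regard this rate as optimal because it is sharp for unconstrained problems.

The unconstrained examples differ from their setting in two ways. The examples have a Lipschitz Hessian but no uniform bound on higher derivatives, while the data of (P) are smooth on a compact set. The examples also spread over a distance that grows as $\varepsilon\to0$, while the main instances of (P), such as the unit sphere, have a fixed diameter. Either difference might allow much faster algorithms.

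We show that smoothness does allow a faster algorithm, and we determine how much faster. A method that evaluates Hessians can attain the rate of a third-order method (Section 3). It cannot do better, even on the unit sphere with bounds on all derivatives (Section 4). At balanced tolerances, methods of order three or more gain nothing from additional smoothness.

We state the assumptions in Section 1.1 and the computational model in Section 1.2, before listing the results in Section 1.3. Appendix A discusses earlier work and identifies the ideas that we borrow.

### 1.1 Assumptions

Derivatives are measured in operator norm, and $\mathcal C=\{x:\|h(x)\|\le R\}$ for some $R>0$. The first four assumptions are those of Goyens et al. (2022).

**A1.** There is $\underline\sigma>0$ such that $\sigma_m(\mathrm Dh(x))\ge\underline\sigma$ on $\mathcal C$.

**A2.** The set $\mathcal C$ is compact.

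**A3.** For $x\in\mathcal C$ and $v\in\mathcal E$, we have $\|h(x+v)-h(x)-\mathrm Dh(x)[v]\|\le C_h\|v\|^2$.

**A4.** The initial point $x_0$ lies in $\mathcal C$.

**A5.** For every $k\ge0$, we have $\|\mathrm D^kf\|\le L_k$ and $\|\mathrm D^kh\|\le L_k$ on $\mathcal C$.

By compactness, every smooth problem that satisfies A2 satisfies A5 for some sequence $(L_k)$. Thus A5 only names the constants. A *problem class* is obtained by fixing $R,\underline\sigma,C_h$ and $(L_k)$, while $\dim\mathcal E$ and $m$ are arbitrary. Algorithms may use the constants of the class.

**Example (The unit sphere).** The function $h(x)=\|x\|^2-1$ satisfies A1–A3 in every dimension, with $R=1/2$, $\underline\sigma=\sqrt2$ and $C_h=1$.

### 1.2 Optimality conditions and queries

Each $x\in\mathcal C$ lies on the layered manifold $\mathcal M_x=\{y:h(y)=h(x)\}$. Let $\lambda(x)=(\mathrm Dh(x)^*)^\dagger[\nabla f(x)]$, and let $\mathrm{Proj}_x$ be the orthogonal projector onto $\ker \mathrm Dh(x)$. The Riemannian derivatives of $f$ on $\mathcal M_x$ are

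$$\mathrm{grad}_{\mathcal M_x}f(x)=\nabla f(x)-\mathrm Dh(x)^*[\lambda(x)],$$

$$\mathrm{Hess}_{\mathcal M_x}f(x)=\mathrm{Proj}_x\circ\Big(\nabla^2f(x)-\sum_i\lambda_i(x)\nabla^2h_i(x)\Big)\circ\mathrm{Proj}_x.$$

**Definition 1.1** (Goyens et al., 2022)**.** A point $x\in\mathcal C$ is an $(\varepsilon_0,\varepsilon_1,\varepsilon_2)$-SOCP of (P) if

$$\|h(x)\|\le\varepsilon_0,\qquad\|\mathrm{grad}_{\mathcal M_x}f(x)\|\le\varepsilon_1,\qquad \mathrm{Hess}_{\mathcal M_x}f(x)\succeq-\varepsilon_2\,\mathrm{Id}.$$

A *query of order $q$* at $x\in\mathcal E$ returns the values and all derivatives of $f$ and $h$ up to order $q$. An *algorithm of order $q$* makes such queries adaptively, possibly at random and at infeasible points, and then outputs a point. We count only the queries. Throughout the paper, $q\ge2$ and

$$s=\max\{q,3\}.$$

### 1.3 Contributions

- We add a safeguarded Newton phase to the gradient steps and eigensteps on Fletcher's function. The resulting algorithm has order two and finds an $(\varepsilon_1,\varepsilon_1,\varepsilon_2)$-SOCP in $\mathcal O(\varepsilon_1^{-4/3}+\varepsilon_2^{-2})$ queries, without a logarithmic factor. Its subproblems are linear systems and symmetric eigenvalue problems.

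- We prove a matching lower bound for $\varepsilon_1\le\varepsilon_2$. It holds for randomized algorithms, on the unit sphere, with one sequence $(L_k)$ serving for all tolerances.

- We give upper and lower bounds for every order $q\ge3$, which match at balanced tolerances.

Theorems 3.3 and 4.1 combine as follows.

**Theorem 1.2** (Informal statement)**.** *Under A1–A5, the worst-case number of queries of order $q$ needed to find an $(\varepsilon_1,\varepsilon_1,\varepsilon_2)$-SOCP, for small tolerances, is*

$$\Theta\big(\varepsilon_1^{-4/3}+\varepsilon_2^{-2}\big)\quad\text{if } q=2\text{ and }\varepsilon_1\le\varepsilon_2,$$

$$\Theta\big(\varepsilon_1^{-(q+1)/q}\big)\quad\text{if }q\ge3\text{ and }\varepsilon_2=\varepsilon_1^{(q-1)/q}.$$

*The upper bounds hold on every problem class. The lower bounds hold on a class that depends only on $q$, for problems on unit spheres whose dimension depends on the tolerances.*

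In particular, at $(\varepsilon_1,\varepsilon_2)=(\varepsilon,\vareps^{2/3})$ the methods of orders two and three have the same complexity. Table 1 compares the bounds with earlier ones.

| Paper | Order | Smoothness | Upper bound | Matching lower bound on the unit sphere |
|---|---|---|---|---|
| Goyens et al. (2022) | 3 | $C^\infty$ | $\varepsilon_1^{-2}+\varepsilon_2^{-3}$ | not given |
| Dimou and O'Neill (2026) | 2 | Lipschitz Hessians | $\varepsilon_1^{-3/2}+\varepsilon_2^{-3}$ | not known to us |
| This work | 2 | $C^\infty$ | $\varepsilon_1^{-4/3}+\varepsilon_2^{-2}$ | for $\varepsilon_1\le\varepsilon_2$ |
| This work | $q\ge3$ | $C^\infty$ | $\varepsilon_1^{-\frac{q+1}{q}}+\varepsilon_2^{-\frac{q+1}{q-1}}$ | for $\varepsilon_2=\varepsilon_1^{(q-1)/q}$ |

*Table 1. Complexity of second-order points under regular equality constraints. The first method has order three because it uses the Hessian of Fletcher's function.*

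## 2 Properties of Fletcher's augmented Lagrangian

Fletcher's augmented Lagrangian is

$$g(x)=f(x)-\langle h(x),\lambda(x)\rangle+\beta\|h(x)\|^2.$$

In Sections 2 and 3, constants depend only on $q,R,\underline\sigma,C_h$ and $L_0,\dots,L_{s+2}$.

We have $\lambda=(\mathrm Dh\,\mathrm Dh^*)^{-1}\mathrm Dh[\nabla f]$. By the product rule, A1 and A5, the derivatives of $\lambda$ up to order $s+1$ are bounded on $\mathcal C$ by a constant $C_\lambda$. We fix $\beta=2L_1(1+C_\lambda)/\underline\sigma^2$. This exceeds the three thresholds in Goyens et al. (2022) by a uniform margin, so their results take the following form.

**Proposition 2.1** (Goyens et al., 2022, Corollaries 2.3 and 2.7, Proposition 3.1)**.** *Under A1–A3 and A5, there are constants $C,\underline t>0$ such that the following hold for all $x\in\mathcal C$.*

1. *We have $\|h(x)\|\le\|\nabla g(x)\|$.*
2. *If $\|\nabla g(x)\|\le\varepsilon_1$ and $\nabla^2g(x)\succeq-\varepsilon_2\mathrm{Id}$, then $x$ is an $(\varepsilon_1,2\varepsilon_1,\varepsilon_2+C\varepsilon_1)$-SOCP.*
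3. *We have $x-t\nabla g(x)\in\mathcal C$ for all $t\in[0,\underline t]$.*

The derivative $\mathrm D^qg$ involves derivatives of $f$ and $h$ of order $q+1$. We now observe that these are not needed where $\nabla g$ is small.

**Lemma 2.2.** *Under the same assumptions, there are constants $C_g\ge1$ and $r_0\in(0,1]$ such that the following hold for all $x\in\mathcal C$.*

1. *We have $\|\mathrm D^kg(x)\|\le C_g$ for $0\le k\le s+1$.*
2. *One query of order $q$ determines $\mathrm D^kg(x)$ for $k<q$. It also determines a symmetric tensor $H(x)$ with $\|H(x)\|\le C_g$ and $\|H(x)-\mathrm D^qg(x)\|\le C_g\|\nabla g(x)\|$.*
3. *If $\|\nabla g(x)\|\le r_0$, then the ball of radius $2r_0$ around $x$ lies in $\mathcal C$.*

*Proof.* The first item follows from the product rule. A query determines $\mathrm D^k\lambda(x)$ for $k<q$. Hence the only unknown term in the Leibniz expansion of $\mathrm D^qg(x)$ is $-\langle h(x),\mathrm D^q\lambda(x)\rangle$. Define $H(x)$ by omitting this term, whose norm is at most $C_\lambda\|h(x)\|\le C_\lambda\|\nabla g(x)\|$. For the last item, use A3 and take $r_0$ with $r_0+2L_1r_0+4C_hr_0^2\le R$. ∎

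Let $\alpha=\min\{\underline t,1/C_g\}$. The segment from $x\in\mathcal C$ to $x-\alpha\nabla g(x)$ lies in $\mathcal C$, and so

$$g(x-\alpha\nabla g(x))\le g(x)-\tfrac\alpha2\|\nabla g(x)\|^2. \tag{2.1}$$

## 3 Gradient-Eigenstep-Newton algorithm

Until Section 3.3 we take $q=2$, so that $H(x)$ approximates $\nabla^2g(x)$. The algorithm has a length scale $r\in(0,r_0]$, and it aims to decrease $g$ by a multiple of $r^4$ per query.

When neither a gradient step nor an eigenstep is available, it runs Newton's method on a regularized problem. If the Hessians met by Newton's method vary too much, their difference exposes a large third derivative, which yields a descent direction. The later this happens, the larger the decrease, and this pays for the Newton steps already taken.

### 3.1 Algorithm

Set $L=C_g(2+\sqrt{C_g+2})$ and $\theta=10^{-4}/L$.

> **Algorithm 1: Gradient-Eigenstep-Newton**
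>
> Given $x=x_0$ and $r\in(0,r_0]$, repeat:
>
> 1. If $\|\nabla g(x)\|>\theta r^2$, replace $x$ by $x-\alpha\nabla g(x)$.
> 2. Otherwise, if $H(x)$ has a unit eigenvector $v$ with eigenvalue below $-r^2$, replace $x$ by whichever of $x\pm rv/\sqrt L$ has the smaller value of $g$.
> 3. Otherwise, call Algorithm 2, which either replaces $x$ or terminates.

At step 3, the operator $A=H(x)+2r^2\mathrm{Id}$ satisfies $A\succeq r^2\mathrm{Id}$. Define

$$y(u)=x+r^2A^{-1/2}u,\qquad G(u)=r^{-4}\big(g(y(u))-g(x)+r^2\|y(u)-x\|^2\big),$$

$$\hat H(u)=A^{-1/2}\big(H(y(u))+2r^2\mathrm{Id}\big)A^{-1/2}.$$

One query at $y(u)$ determines $G(u)$, $\nabla G(u)$ and $\hat H(u)$. Below, the *best* of several points is the one with the smallest value of $G$.

> **Algorithm 2: Safeguarded Newton phase**
>
> Set $u_0=0$. Write $\nu_j=\|\nabla G(u_j)\|$ and $\hat H_j=\hat H(u_j)$.
>
> (a) If $\nu_0>\theta$, let $z=-\nabla G(0)/\nu_0$. Replace $x$ by $y(u)$ for the best $u\in\{\theta z/4,-\theta z/2\}$, and return.
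>
> Otherwise, for $j=0,1,2,\dots$:
>
> (b) If $\nu_j\le r$, terminate with output $y(u_j)$.
>
> (c) Set $d_j=-\hat H_j^{-1}\nabla G(u_j)$, $u_{j+1}=u_j+d_j$ and $\Delta_j=\|\hat H_{j+1}-\hat H_j\|$.
>
> (d) If $\Delta_j>2^{-j}/16$, let $\hat d=d_j/\|d_j\|$, and let $v$ be a unit eigenvector of $\hat H_{j+1}-\hat H_j$ whose eigenvalue has modulus $\Delta_j$. Replace $x$ by $y(u)$ for the best $u\in\{\pm\hat d,\pm(\hat d+v),\pm(\hat d-v)\}$, and return.

### 3.2 Eigensteps and Newton steps

**Lemma 3.1** (Eigenstep decrease)**.** *Step 2 of Algorithm 1 stays in $\mathcal C$ and decreases $g$ by at least $r^4/(5L)$.*

*Proof.* By Lemma 2.2, the segment between the two trial points lies in $\mathcal C$, and $\langle v,\nabla^2g(x)v\rangle\le-r^2/2$. Let $t=r/\sqrt L$. The odd terms cancel when the two Taylor expansions are averaged, so

$$\tfrac12\big(g(x+tv)+g(x-tv)\big)-g(x)\le-\frac{r^2t^2}4+\frac{Lt^4}{24}\le-\frac{r^4}{5L}.\qquad∎$$

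**Lemma 3.2** (Newton phase)**.** *Algorithm 2 is well defined and queries only points of $\mathcal C$. It ends in one of three ways.*

1. *It returns at (a), and $g$ decreases by at least $\theta^2r^4/16$.*
2. *It returns at (d) with index $j$, after at most $j+8$ queries, and $g$ decreases by at least $2^jr^4$.*
3. *It terminates after $\mathcal O(1+\log(1/r))$ queries, at a point $y$ with $\|\nabla g(y)\|\le Lr^3$ and $\nabla^2g(y)\succeq-(2+L^2)r^2\mathrm{Id}$.*

*Proof.* We first record the properties of $G$. Since $\|y(u)-x\|\le r\|u\|$, we have $y(u)\in\mathcal C$ and $\|\mathrm D^4G(u)\|\le L$ for $\|u\|\le2$. Also $g(y(u))-g(x)\le r^4G(u)$. Differentiating $G$ gives

$$\|\nabla g(y(u))\|\le r^2\sqrt{C_g+2}\,\|\nabla G(u)\|+2r^3\|u\|. \tag{3.1}$$

Lemma 2.2 then yields

$$\|\hat H(u)-\nabla^2G(u)\|\le C_gr^{-2}\|\nabla g(y(u))\|\le L\big(\|\nabla G(u)\|+r\|u\|\big). \tag{3.2}$$

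Since $\hat H(0)=\mathrm{Id}$ and $\|\nabla g(x)\|\le\theta r^2$, the first inequality in (3.2) gives $\|\nabla^2G(0)\|\le2$.

*Return at (a).* Let $t=\theta/4$, so that $\nu_0>4t$. The cubic Taylor terms cancel in the combination

$$8G(tz)+G(-2tz)\le-6t\nu_0+12t^2+Lt^4\le-11t^2.$$

Hence one of the two values of $G$ is at most $-t^2$.

*Newton steps.* Suppose now that $\nu_0\le\theta$. We claim that at the start of iteration $j$,

$$\nu_j\le\theta4^{-j},\qquad\|\hat H_j-\mathrm{Id}\|\le\sum_{i<j}2^{-i}/16,\qquad\|u_j\|\le2\theta\sum_{i<j}4^{-i}. \tag{3.3}$$

This holds for $j=0$. Suppose it holds for $j$ and that $\nu_j>r$. Then $\|d_j\|\le2\nu_j$, and both $u_j$ and $u_{j+1}$ lie in the unit ball. Let $e_j$ be the sum of the Hessian errors in (3.2) at these two points, so that $e_j\le L(3\nu_j+\nu_{j+1})$. The trapezoidal rule gives

$$\Big\|\nabla G(u_{j+1})-\nabla G(u_j)-\tfrac12\big(\nabla^2G(u_j)+\nabla^2G(u_{j+1})\big)d_j\Big\|\le\frac L{12}\|d_j\|^3.$$

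As $\nabla G(u_j)=-\hat H_jd_j$, we obtain $\nu_{j+1}\le\nu_j(\Delta_j+e_j)+L\nu_j^3$. Using $L\nu_j\le1/2$, this becomes

$$\nu_{j+1}\le2\nu_j(\Delta_j+4L\nu_j). \tag{3.4}$$

If $\Delta_j\le2^{-j}/16$, then $\nu_{j+1}\le\nu_j/4$, and (3.3) holds for $j+1$.

*Return at (d).* Suppose that $\Delta_j>2^{-j}/16$. By (3.3) and (3.4), we have $e_j\le4L\nu_j+\Delta_j/8\le\Delta_j/2$. Therefore

$$\big|\langle v,(\nabla^2G(u_{j+1})-\nabla^2G(u_j))v\rangle\big|\ge2^{-j}/32.$$

Let $T=\mathrm D^3G(0)$. We have $\|d_j\|\le2\theta4^{-j}$, and $\|\mathrm D^3G(u)-T\|\le L$ on the unit ball. It follows that

$$|T[\hat d,v,v]|\ge\frac{2^j}{64\theta}-L\ge\frac{2^j}{128\theta}.$$

Write $T[u]^3=T[u,u,u]$. The identity

$$T[\hat d+v]^3+T[\hat d-v]^3-2T[\hat d]^3=6T[\hat d,v,v]$$

shows that one of the six trial points satisfies $T[u]^3\le-\frac32|T[\hat d,v,v]|$. This point has $\|u\|\le2$, and Taylor's formula gives

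$$G(u)\le2\theta+4-\frac{2^j}{512\theta}+\frac{2L}3\le-2^j.$$

*Termination.* If the algorithm does not return, then (3.3) triggers (b) by the time $4^{-j}\le r$. The gradient bound follows from (3.1). Moreover, $\hat H_j\succeq0$ means that $H(y)\succeq-2r^2\mathrm{Id}$, and Lemma 2.2 gives the Hessian bound. ∎

### 3.3 Worst-case global complexity

**Theorem 3.3.** *Let $q\ge2$ and $\varepsilon_1,\varepsilon_2\in(0,1]$. Under A1–A5, a deterministic algorithm of order $q$ finds an $(\varepsilon_1,\varepsilon_1,\varepsilon_2)$-SOCP with at most*

$$C\big(\varepsilon_1^{-(s+1)/s}+\varepsilon_2^{-(s+1)/(s-1)}\big)$$

*queries, where $C$ depends only on $q,R,\underline\sigma,C_h$ and $L_0,\dots,L_{s+2}$. For $q=2$, this is Algorithm 1.*

*Proof.* Let $r=c\min\{\varepsilon_1^{1/s},\varepsilon_2^{1/(s-1)}\}$ for a small constant $c\le r_0$. By Proposition 2.1, it is enough to find a point of $\mathcal C$ with $\|\nabla g\|=\mathcal O(r^s)$ and $\nabla^2g\succeq-\mathcal O(r^{s-1})\mathrm{Id}$ in $\mathcal O(r^{-s-1})$ queries.

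Let $q=2$. By (2.1) and Lemmas 3.1 and 3.2, every iteration except the last decreases $g$ by at least a constant times $r^4$ times its number of queries. Since $|g|\le C_g$ on $\mathcal C$, these iterations use $\mathcal O(r^{-4})$ queries in total. The last one uses $\mathcal O(1+\log(1/r))$ queries and outputs a suitable point.

Let $q\ge3$. If $\|\nabla g(x)\|>r$, take the step (2.1), which gains at least $\alpha r^2/2$. Otherwise, let $\mathsf m(d)$ be the Taylor polynomial of $g(x+d)$ of degree $q$, with $H(x)$ in place of $\mathrm D^qg(x)$. By Lemma 2.2, for $\|d\|\le r$ and $k\le2$, the $k$th derivative of $g(x+d)-\mathsf m(d)$ has norm at most $2C_gr^{q+1-k}$.

Let $d$ minimize $\mathsf m(d)+4C_gr^{q-1}\|d\|^2$ over $\|d\|\le r$. If $\|d\|=r$, then $g(x+d)\le g(x)-2C_gr^{q+1}$, and we continue from $x+d$. If $\|d\|<r$, the optimality conditions for $d$ give

$$\|\nabla g(x+d)\|\le10C_gr^q,\qquad\nabla^2g(x+d)\succeq-10C_gr^{q-1}\mathrm{Id},$$

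and we stop. There are $\mathcal O(r^{-q-1})$ iterations, with one query each. ∎

## 4 Lower bounds on the unit sphere

**Theorem 4.1.** *For every $q\ge2$, there are a constant $c>0$ and a sequence $(L_k)_{k\ge0}$ with the following property. Let $0<\varepsilon_1\le\varepsilon_2\le c$, and set*

$$T=\begin{cases}\varepsilon_1^{-4/3}+\varepsilon_2^{-2}&\text{if }q=2,\\ \min\big\{\varepsilon_1^{-(q+1)/q},\ \varepsilon_2^{-(q+1)/(q-1)}\big\}&\text{if }q\ge3.\end{cases}$$

*There are a Euclidean space $\mathcal E$ and a unit vector $x_0\in\mathcal E$ such that the following holds with $h(x)=\|x\|^2-1$. For every randomized algorithm of order $q$ that makes at most $cT$ queries, there is a smooth $f$ such that A1–A5 hold and the output is a $(\frac12,\varepsilon_1,\varepsilon_2)$-SOCP with probability at most $1/10$.*

Standard hard instances conceal directions with cutoff functions at a small scale $r$. This is not possible here, because the high derivatives of such functions blow up as $r\to0$. We therefore use polynomials at scale $r$, and cutoff functions only at scale one.

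A polynomial chain with about $r^{-2}$ links fits in the unit ball (Section 4.1). A small random polynomial forces the links to be discovered one at a time (Section 4.2). The cost drops by only about

$$\gamma=r^{s-1}$$

along one chain, so we can place $1/\gamma$ chains in succession on the same sphere (Sections 4.3 and 4.4). This gives about $r^{-s-1}$ links in total.

In this section $r\in(0,1]$ is small. Constants depend only on $q$, except that a bound on a $k$th derivative may also depend on $k$. The value of $C$ may change from line to line.

### 4.1 Three polynomial chains

Let $Y=(\mathbb C^N)^{2\ell}$, viewed as a real Euclidean space, with $N\ge4$, $\ell\ge1$ and $32\ell r^2\le1$. Let $\mathbb B=\{y\in Y:\|y\|\le44\}$. Fix a unit vector $e\in\mathbb C^N$. The hidden data are unit vectors $u_1,\dots,u_{2\ell}\in\mathbb C^N$ with $u_j^*e=0$.

For $y=(y_1,\dots,y_{2\ell})$, set $a_j=u_j^*y_j$ and $\alpha_j=\operatorname{Re}a_j$, with $a_0=r$ and $a_{2\ell+1}=0$. We use three polynomials, in which the sums run over $1\le j\le2\ell$:

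$$\begin{aligned}
&\text{I }(q=2):&&P(y)=\sum_j\big(\alpha_j^4-r\alpha_j^3-\tfrac r8\alpha_{j-1}^2\alpha_j\big),\\
&\text{II }(q=2):&&P(y)=\sum_j\big(|a_j|^4-r\operatorname{Re}a_j^3-\tfrac12|a_{j-1}|^2|a_j|^2\big),\\
&\text{III }(q\ge3):&&P(y)=\sum_j\big((\|y_j+re\|^2-r^2)^2-\eta\operatorname{Re}(a_{j-1}^qa_j)\big).
\end{aligned}$$

**Lemma 4.2.** *For small enough constants $\eta>0$ and $\kappa\in(0,1)$, the following hold for $y\in\mathbb B$.*

1. *All derivatives of $P$ are bounded by $C$, and $-C\ell r^{s+1}\le P(y)\le C\|y\|^2+C\ell r^{s+1}$.*
2. *If $\|y\|\ge2$, then setting some (possibly no) blocks of $y$ to zero gives a vector $\xi$ with $\|\xi\|\ge1$ and $\mathrm DP(y)[\xi]\ge-C\ell r^{s+1}$.*
3. *We have $|a_j|\ge r/2$ for all $j$, provided that:*
   - *in case I, $|\partial P/\partial\alpha_j|\le\kappa\gamma(r+|\alpha_j|)$ for all $j$;*
   - *in case II, $\nabla^2P(y)\succeq-\kappa\gamma\,\mathrm{Id}$;*
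   - *in case III, $\nabla^2P(y)\succeq-\kappa\gamma\,\mathrm{Id}$ and $\|\nabla_{y_j}P\|\le\kappa\gamma(r+\|y_j\|)$ for all $j$.*

*Proof.* *Items 1 and 2.* Apart from at most one linear term, of norm at most $r^s$, the polynomial $P$ is a sum of bounded forms of degree at least two. Each involves at most two consecutive blocks. This gives the derivative bounds and the upper bound on $P$.

In case I, Young's inequality shows that both $P(y)$ and $\mathrm DP(y)[y]$ are at least $\sum_j(\frac12\alpha_j^4-4r|\alpha_j|^3)-r^4\ge-C\ell r^4$. The same holds in case II with $|a_j|$ in place of $|\alpha_j|$. In both cases we take $\xi=y$.

In case III, let $J=\{j:\|y_j\|\ge4r\}$. For $j\in J$, the quartic term is at least $\frac14\|y_j\|^4$, and its derivative along $y_j$ is at least $\frac32\|y_j\|^4$. Young's inequality gives $\sum_j|a_{j-1}|^q|a_j|\le r^{q+1}+\sum_j\|y_j\|^{q+1}$. The lower bound on $P$ follows for small $\eta$.

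Let $\xi$ keep the blocks in $J$. The other blocks have total squared norm at most $32\ell r^2\le1$, so $\|\xi\|\ge1$. Every block outside $J$ is shorter than every block in $J$. Hence, for small $\eta$,

$$\mathrm DP(y)[\xi]\ge\sum_{j\in J}\big(\tfrac32\|y_j\|^4-2\eta(q+1)\|y_j\|^{q+1}\big)\ge0.$$

*Item 3, case I.* By homogeneity we may take $r=1$. Then

$$\partial P/\partial\alpha_j=4\alpha_j^3-3\alpha_j^2-\tfrac18\alpha_{j-1}^2-\tfrac14\alpha_j\alpha_{j+1}.$$

If the largest $|\alpha_j|$ exceeded $1$, the corresponding derivative would have modulus at least $\frac58\alpha_j^2$, which is excluded. So $|\alpha_j|\le1$ for all $j$. If $|\alpha_{j-1}|\ge\frac12>|\alpha_j|$, then

$$-\partial P/\partial\alpha_j\ge\alpha_j^2+\tfrac1{32}-\tfrac14|\alpha_j|\ge\tfrac1{64},$$

which is also excluded. The claim follows by induction from $\alpha_0=1$.

*Item 3, case II.* Suppose that $|a_{j-1}|\ge r/2>|a_j|$. For $|\zeta|=1$, the second derivative of $P$ along $\zeta u_j$ in block $j$ is at most

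$$12|a_j|^2-6r\operatorname{Re}(a_j\zeta^2)-|a_{j-1}|^2.$$

Choosing $\zeta$ with $a_j\zeta^2=|a_j|$ makes this at most $-r^2/4$, a contradiction.

*Item 3, case III.* Suppose again that $|a_{j-1}|\ge r/2>|a_j|$. Write $\hat y=y_j+re=a_ju_j+\hat y_\perp$ and $\omega=4(\|\hat y\|^2-r^2)$. Up to a constant, $P$ depends on block $j$ through

$$(\|\hat y\|^2-r^2)^2-\eta\operatorname{Re}\Phi(a_j),\qquad\Phi(a)=a_{j-1}^qa+a_{j+1}a^q.$$

The first term has gradient $\omega\hat y$, and its Hessian equals $\omega\,\mathrm{Id}$ on the real orthogonal complement of $\hat y$.

Testing a direction that is complex-orthogonal to $u_j$ and $\hat y$ gives $\omega\ge-\kappa\gamma$. Thus $\|\hat y\|^2\ge r^2/2$, and $\|\hat y_\perp\|^2\ge\|\hat y\|^2/2\ge|a_j|^2$.

The component of the gradient that is complex-orthogonal to $u_j$ is $\omega\hat y_\perp$. It follows that $|\omega|\le C\kappa\gamma$, and hence $\|\hat y\|\le2r$. The remaining component then gives $\eta|\Phi'(a_j)|\le C\kappa\gamma r$.

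For $|\zeta|=1$, the vector $\zeta u_j-\operatorname{Re}(\bar a_j\zeta)\hat y_\perp/\|\hat y_\perp\|^2$ is real-orthogonal to $\hat y$ and has squared norm at most $2$. The second derivative along it is at most $2|\omega|-\eta\operatorname{Re}(\Phi''(a_j)\zeta^2)$. Choosing $\zeta$ suitably gives $\eta|\Phi''(a_j)|\le C\kappa\gamma$. Finally,

$$a_{j-1}^q=\Phi'(a_j)-\frac{a_j\Phi''(a_j)}{q-1}.$$

So $\eta(r/2)^q\le C\kappa r^q$, which is false when $\kappa$ is small compared with $\eta$. ∎

### 4.2 Hiding a chain from randomized algorithms

Exact derivatives of $P$ at random points could reveal all the vectors $u_j$ at once. A small random perturbation prevents this.

**Lemma 4.3.** *Fix $r$, $\ell$ and $\iota\in(0,1)$, and let the $u_j$ be independent and uniform unit vectors orthogonal to $e$. For all large $N$, there is a random polynomial $Z$ on $Y$, independent of the $u_j$, with the following properties.*

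1. *With probability at least $1-\iota$, the polynomial $Z$ and all its derivatives are bounded by $\iota$ on $\mathbb B$.*
2. *Suppose that a randomized algorithm makes $\ell$ queries of order $q$ to $P+Z$ in $\mathbb B$. With probability at least $1-\iota$, every query point has $|a_j|\le r/4$ for all $j>\ell$.*

*Proof.* Let $\mathcal P$ be the direct sum of the spaces of forms on $Y$ of degrees $q+1,\dots,s+1$. We identify forms with symmetric tensors and use the Frobenius inner product, with norm $\|\cdot\|_F$. Up to a known polynomial, $P=\sum_jP_j$. Here $P_1$ depends only on $u_1$. For $j\ge2$, the term $P_j\in\mathcal P$ is a polynomial in the real and imaginary parts of $a_{j-1}$ and $a_j$, with bounded coefficients.

Let $d=4\ell N$ be the dimension of $Y$, and let $Z$ be $\varsigma$ times a standard Gaussian element of $\mathcal P$. A standard Gaussian symmetric tensor, evaluated on fixed unit vectors, has variance at most one. A union bound over nets therefore bounds its operator norm by $C\sqrt d$ with probability at least $1-e^{-d}$. Taking $\varsigma=\iota/(C\sqrt d)$ with $C$ large proves item 1.

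*A stronger oracle.* For a subspace $V\subset Y$, let $\Pi_V$ be the orthogonal projector on $\mathcal P$ whose kernel consists of the polynomials that depend only on the component in $V^\perp$. These polynomials vanish on $V$, together with their first $q$ derivatives. Thus $u_1$ and $\Pi_V(Z+\sum_{j\ge2}P_j)$ determine the answers to all queries in $V$.

We may therefore assume that the algorithm adaptively selects orthonormal vectors $v_1,\dots,v_\ell$, and that its $t$th query point lies in $V_t=\operatorname{span}(v_1,\dots,v_t)$. At step $t$ it receives

$$\Pi_t\Big(Z+\sum_{j\ge2}P_j\Big),\qquad\Pi_t=\Pi_{V_t}-\Pi_{V_{t-1}},$$

and it receives $u_1$ with the first answer. The projectors $\Pi_t$ are mutually orthogonal, and each is determined by the past. So, conditionally on the past and on the $u_j$, the vector $\Pi_tZ$ is a centered Gaussian with covariance $\varsigma^2\Pi_t$.

*A reference experiment.* Let $\mathbb P$ be the joint law of the $u_j$, the random seed and the answers. Let $\mathbb Q$ be the law obtained when the $t$th answer omits

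$$D_t=\Pi_t\sum_{j>t}P_j.$$

Under $\mathbb Q$, the vector $v_t$ is independent of $(u_j)_{j\ge t}$. For numbers $K_t>0$ chosen below, let $\Omega_t$ be the event that $|a_j(v_t)|^2\le K_t/N$ for all $j\ge t$. The squared modulus of one coordinate of a uniform unit vector in $\mathbb C^{N-1}$ exceeds $x\in[0,1]$ with probability $(1-x)^{N-2}$. Hence

$$\mathbb Q(\Omega_t^c)\le2\ell e^{-K_t/2}.$$

In an orthonormal basis that extends $v_1,\dots,v_t$, the projector $\Pi_t$ keeps exactly the tensor entries whose smallest index is $t$. For $j\ge2$, this gives $\|\Pi_tP_j\|_F\le C(|a_{j-1}(v_t)|+|a_j(v_t)|)$. On $\Omega_t$ we therefore have

$$\|D_t\|_F^2/\varsigma^2\le\Lambda K_t,\qquad\Lambda=C\ell^3/\iota^2.$$

Note that $\Lambda$ does not depend on $N$.

*Change of measure.* The likelihood ratio of the $t$th answer has conditional second moment $\exp(\|D_t\|_F^2/\varsigma^2)$ under $\mathbb Q$. The event $\Omega_t$ is determined before that answer. Applying the Cauchy–Schwarz inequality to the likelihood ratio of the first $t-1$ answers gives

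$$\mathbb P(\Omega_1\cap\dots\cap\Omega_{t-1}\cap\Omega_t^c)^2\le\exp\Big(\Lambda\sum_{i<t}K_i\Big)\,2\ell e^{-K_t/2}.$$

Choose $K_1,K_2,\dots$ in turn, independently of $N$, so that each right-hand side is at most $(\iota/\ell)^2$. Then all the events $\Omega_t$ hold with $\mathbb P$-probability at least $1-\iota$. In that case, every query point satisfies $|a_j|^2\le44^2\sum_tK_t/N$ for $j>\ell$. This is at most $r^2/16$ for large $N$. ∎

### 4.3 Placing many chains in one ball

Let $S\colon\mathbb R\to[0,1]$ be the smooth step function that equals $0$ for $t\le0$, equals $1$ for $t\ge1$, and equals $e^{-1/t}/(e^{-1/t}+e^{-1/(1-t)})$ in between. It satisfies $S'>0$ on $(0,1)$. There is also $\theta_0\in(0,1)$ such that

$$S''\ge S'\ge S\quad\text{wherever }S\le\theta_0. \tag{4.1}$$

Set $n=\lfloor1/\gamma\rfloor$ and $\ell=\lfloor c_0r^{-2}\rfloor$. We take $c_0\le1/32$ so small that the terms $C\ell r^{s+1}$ in Lemma 4.2 are at most $\kappa\gamma/8$.

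The construction has $n$ rounds. The position along a known curve selects the current round. Completing the chain of a round reveals a hidden key, which opens the next portion of the curve.

**Lemma 4.4.** *For every $n$, there is a smooth curve $\Gamma$ in a unit sphere, defined on $[-8,n+8]$, such that $\langle\Gamma(\tau),\Gamma(\tau')\rangle=0$ whenever $|\tau-\tau'|\ge2$. For some $\rho\in(0,\frac14]$, the formula*

$$w=\Gamma(\tau)+\nu,\qquad\tau\in(-6,n+6),\quad\nu\perp\Gamma'(\tau),\quad\|\nu\|<2\rho,$$

*defines smooth coordinates $(\tau,\nu)$ on an open tube, in which $\langle\nabla\tau,\Gamma'(\tau)\rangle\ge\frac12$. The radius $\rho$ and the bounds on the derivatives of $\Gamma$, $\tau(w)$ and $\nu(w)$ do not depend on $n$.*

The proof is in Appendix B.

**Variables.** We write $z=(w,y^1,\dots,y^n,b^2,\dots,b^{n+1})$, where $w$ lies in the ambient space of $\Gamma$, $y^i\in Y$ and $b^i\in\mathbb R^N$. Round $i$ has its own chain $P^i(y^i)$, with coordinates $a^i_j$. All chains are of the same type. The keys are unit vectors $k^2,\dots,k^{n+1}\in\mathbb R^N$. We set

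$$p_i=\langle k^i,b^i\rangle\quad(2\le i\le n+1),\qquad p_1=4,\qquad p_{n+2}=0,\qquad A_i=S(p_i-2).$$

**Rounds.** Let $\bar P^i=P^i+\frac{\kappa\gamma}8\|y^i\|^2$ and $U_i=C_1\|y^i\|^2+\gamma$. We choose $C_1$ so that $\bar P^i\le U_i$ on $\mathbb B$. Define

$$\phi_i=S\Big(\frac8{\ell r^2}\sum_{j>\ell}|a^i_j|^2-1\Big).$$

This function has bounded derivatives. It equals $1$ if $|a^i_j|\ge r/2$ for all $j>\ell$. It vanishes near any point at which $|a^i_j|\le r/4$ for all $j>\ell$. For a small constant $c_1\le1/4$, set

$$Q_i=A_i\Big(\bar P^i-c_1\gamma\,\phi_i\,S\big(\tfrac{p_{i+1}+2}6\big)\Big)+(1-A_i)U_i-c_1\gamma\,S\big(\tfrac{p_i-1}3\big).$$

For $\|z\|\le44$, we have $-\gamma\le Q_i\le U_i$, and $Q_i$ is nonincreasing in $p_i$ and $p_{i+1}$. With $S_i=S(\tau-i)$, let

$$E=-\gamma\tau-C_2S\big(\tfrac{\tau+3}6\big)+\sum_{i=1}^n\Big((1-S_{i-1})U_i+(S_{i-1}-S_{i+2})Q_i-\gamma S_{i+2}\Big).$$

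We call round $i$ *active* if $\tau\in(i-1,i+3)$. At most four rounds are active at a time, and the summand of any other round equals $U_i$ or $-\gamma$. Hence $E$ and its derivatives are bounded for $\|z\|\le44$ and $w$ in the tube.

The function $E$ is nonincreasing in every $p_i$. For a large enough constant $C_2$, it also satisfies

$$\partial_\tau E\le-\gamma\ \text{ for all }\tau,\qquad\partial_\tau E\le-\frac4{\theta_0}\sup\|\Gamma'\|\ \text{ for }|\tau|\le2. \tag{4.2}$$

**The assembled function.** Define the gate

$$A=S(\tau+4)+\sum_{i=2}^{n+2}S_i\,(A_i-A_{i-1}).$$

It vanishes for $\tau\notin(-4,n+3)$ and equals $1$ on $[-3,2]$. On $[i,i+1]$, for $2\le i\le n+2$, it equals $(1-S_i)A_{i-1}+S_iA_i$.

For a small constant $\delta\le\min\{\rho/2,1/12\}$, let $\chi(t)=S((\rho-t)/\delta)$. Set $M=\chi(\|\nu\|)A$ in the tube, and $M=0$ elsewhere. Then $M$ is smooth, takes values in $[0,1]$, and equals $1$ when $\|w-\Gamma(0)\|\le\rho/2$.

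Let $W=C_3+\frac12\|w-\Gamma(0)\|^2$, with $C_3$ so large that $W-E\ge1$ for $\|z\|\le44$. Finally, for a small constant $c_2$, set

$$F_0=(1-M)W+ME,\qquad F=F_0+\tfrac12c_2\gamma\|z\|^2.$$

On the ball $\|z\|\le44$, each derivative of $F$ is bounded by a constant, and $F_0$ is nonincreasing in every $p_i$. The small constants are fixed in the order $\delta,c_1,c_2,c_3$, where $c_3$ appears in the next statement.

**Proposition 4.5.** *Suppose that $\|z\|\le44$, $\|\nabla F(z)\|\le c_3t_1$ and $\nabla^2F(z)\succeq-c_3t_2\mathrm{Id}$, where*

$$(t_1,t_2)=(r^3,1)\text{ in case I},\qquad(r^2,r^2)\text{ in case II},\qquad(r^q,r^{q-1})\text{ in case III}. \tag{4.3}$$

*Then $p_{n+1}>2$.*

*Proof.* In all cases $t_1\le\gamma$ and $t_2\le1$. We may thus assume that $\|\nabla_wF_0\|\le\delta$ and $\nabla^2F_0\succeq-\mathrm{Id}$.

*Step 1: $M$ is bounded below.* If $M=0$, then $\nabla M=0$. So $\nabla_wF_0=w-\Gamma(0)$ has norm greater than $\rho/2$, which is excluded. Thus $w$ lies in the tube, where

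$$\nabla_wF_0=(1-M)(w-\Gamma(0))-(W-E)A\chi'\frac\nu{\|\nu\|}+\big(M\partial_\tau E-(W-E)\chi\,\partial_\tau A\big)\nabla\tau. \tag{4.4}$$

The middle term is zero when $\nu=0$. Since $A\ge0$ and $\partial_\tau^2A$ is bounded, we have $|\partial_\tau A|\le C\sqrt A$. Hence, with $C$ independent of $\delta$,

$$(1-M)\|w-\Gamma(0)\|\le\delta+C\big(A|\chi'|+\sqrt M\big). \tag{4.5}$$

Suppose that $\chi\le\theta_0$. The quantities $\tau$, $A$ and $E$ are constant in the direction $\nu/\|\nu\|$. By (4.1), the second derivative of $F_0$ in this direction is at most

$$1-A\chi''+6A|\chi'|\le1-A|\chi'|(1/\delta-6).$$

This is at least $-1$, so $A|\chi'|\le4\delta$. Then (4.1) gives $M\le4\delta^2$. For small $\delta$, this contradicts (4.5), because $\|w-\Gamma(0)\|>\rho/2$. Therefore $\chi>\theta_0$.

If $|\tau|\le2$, then $M=\chi>\theta_0$. Otherwise $\|w-\Gamma(0)\|\ge1$ and $A|\chi'|\le CM/\delta$, so (4.5) bounds $M$ from below. In both cases $M\ge c_*$, for a constant $c_*>0$ that does not depend on $c_1,c_2,c_3$.

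*Step 2: the gate is closing.* Both $w$ and $\nu$ are orthogonal to $\Gamma'(\tau)$. Thus (4.4) gives

$$\langle\nabla_wF,\Gamma'(\tau)\rangle=-(1-M)\langle\Gamma(0),\Gamma'(\tau)\rangle+\big(M\partial_\tau E-(W-E)\chi\,\partial_\tau A\big)\langle\nabla\tau,\Gamma'(\tau)\rangle.$$

If $|\tau|\le2$, then (4.2) makes this at most $-\sup\|\Gamma'\|$, which is excluded. So $|\tau|>2$, and the first term vanishes. If $\partial_\tau A\ge0$, the expression is at most $-c_*\gamma/2$, which is also excluded.

Hence $\partial_\tau A<0$. This means that $\tau\in(i+1,i+2)$ and $A_{i+1}<A_i$ for some $1\le i\le n+1$. In particular, $p_i>2$ and $p_{i+1}<3$. It remains to rule out $i\le n$.

*Step 3: the chain of round $i$ is complete.* Suppose that $i\le n$. The $i$th summand of $E$ then equals $Q_i$. If $p_i\le3$, then $i\ge2$, and monotonicity gives

$$\partial F/\partial p_i\le-\tfrac13c_*c_1\gamma\,S'\big(\tfrac{p_i-1}3\big)+3c_2\gamma<-c_3\gamma.$$

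This is excluded, so $A_i=1$.

As a function of $y^i$ with the other variables fixed, we now have, up to an additive constant,

$$P^i=\frac FM-\Big(\frac\kappa8+\frac{c_2}{2M}\Big)\gamma\|y^i\|^2+c_1\gamma\,S\big(\tfrac{p_{i+1}+2}6\big)\phi_i.$$

The gradient of $\phi_i$ in block $j$ is a bounded real multiple of $a^i_ju^i_j$, and $\nabla^2\phi_i$ is bounded. By (4.3), the hypothesis of Lemma 4.2(3) therefore holds when $c_1,c_2,c_3$ are small. We conclude that $\phi_i=1$.

*Step 4: the next key provides descent.* If $p_{i+1}<-1$, then $\partial F/\partial p_{i+1}\le-c_2\gamma$. If $-1\le p_{i+1}<3$, then

$$\partial F/\partial p_{i+1}\le-\tfrac16c_*c_1\gamma\,S'\big(\tfrac{p_{i+1}+2}6\big)+3c_2\gamma.$$

Both bounds are below $-c_3\gamma$, a contradiction. ∎

The next lemma ensures that restricting to a sphere creates no new target points.

**Lemma 4.6.** *If $11\le\|z\|\le44$, there is a vector $\xi$ with $\langle z,\xi\rangle=\|\xi\|^2\ge1$ and $\mathrm DF_0(z)[\xi]\ge0$.*

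*Proof.* If $\|w\|\ge2$, then $F_0=W$ near $z$, and we let $\xi$ be the $w$-component of $z$. If $\|w\|<2$ and $w$ is outside the tube, we let $\xi$ consist of all the other components.

Now let $w$ be in the tube. If an active round has $\|y^i\|\ge2$, take the vector $\xi$ of Lemma 4.2(2) in that component. Then $\mathrm D\bar P^i[\xi]\ge\kappa\gamma/8$, which dominates $c_1\gamma\,\mathrm D\phi_i[\xi]$ for small $c_1$. Also $\mathrm DU_i[\xi]\ge0$, so the claim holds.

Otherwise, note that at this value of $\tau$ the function $F_0$ depends on at most five of the coordinates $p_i$. It is locally constant in any of them that has modulus greater than $4$. Obtain $\xi$ from $z$ by removing $w$, the components $y^i$ of the active rounds, and the vectors $p_ik^i$ for those of the five coordinates with $|p_i|\le4$. The removed part has squared norm at most $4+16+80$, so $\|\xi\|\ge1$. Only the terms $U_i$ of inactive rounds vary along $\xi$, and they increase. ∎

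### 4.4 Worst-case number of queries

*Proof of Theorem 4.1.* Write $x=(t,z/22)$ with $t\in\mathbb R$, and let $x_0=(1,0)$. Fix a smooth nonincreasing function $\psi$ with $\psi'=-1$ on $(-\infty,\frac14]$ and $\psi'=0$ on $[\frac12,\infty)$. Set

$$f_0(x)=S(3-\|x\|^2)\big(F(z)+\psi(t)\big).$$

Let $\iota$ be a small constant multiple of $r^s$. Draw the hidden vectors of all rounds and all the keys independently and uniformly. Define $f$ from $f_0$ by replacing each $P^i$ by $P^i+Z^i$, where the $Z^i$ are independent copies of the polynomial in Lemma 4.3.

With probability at least $1-n\iota$, every $Z^i$ satisfies item 1 of that lemma. We then call the instance *admissible*. At most four rounds are active at any point. So admissible instances satisfy A5 with a sequence $(L_k)$ that depends only on $q$, and the first two derivatives of $f-f_0$ are bounded by $C\iota$.

*Every target point uses the last key.* Suppose that $\varepsilon_1\le c_4t_1$ and $\varepsilon_2\le c_4t_2$, for a small constant $c_4$ and $(t_1,t_2)$ as in (4.3). Let $x$ be a $(\frac12,\varepsilon_1,\varepsilon_2)$-SOCP of an admissible instance. Then $\frac12\le\|x\|^2\le\frac32$. Set $\mu=-2\lambda(x)$. Since $r^s\le t_1\le t_2$, we may choose $\iota$ so that

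$$\|\nabla f_0(x)+\mu x\|\le\epsilon:=2c_4t_1,\qquad\nabla^2f_0(x)+\mu\,\mathrm{Id}\succeq-2c_4t_2\mathrm{Id}\ \text{ on }x^\perp. \tag{4.6}$$

The first coordinate gives $|\psi'(t)+\mu t|\le\epsilon$. This is impossible for $t=0$, and it forces $\mu\le-\frac12$ if $t<0$. In the latter case, consider a direction in the block $b^2$ that is orthogonal to $b^2$ and $k^2$. The curvature of $f_0$ along it is $22^2c_2\gamma$, which violates (4.6). Hence $t>0$. Distinguishing $t<\frac14$ from $t\ge\frac14$ then shows that $\mu\ge-4\epsilon$.

If $\|z\|\ge11$, we pair the gradient in (4.6) with the vector $\xi$ of Lemma 4.6. This gives $22c_2\gamma-4\epsilon/22\le\epsilon$, which is false for small $c_4$. Thus $\|z\|<11$, so $t>\frac12$ and $|\mu|\le2\epsilon$.

Now $\psi$ is constant near $t$. Moreover, every direction in $z$ extends to a vector in $x^\perp$ of comparable norm, by adjusting the first coordinate. So (4.6) yields $\|\nabla F(z)\|\le Cc_4t_1$ and $\nabla^2F(z)\succeq-Cc_4t_2\mathrm{Id}$. Proposition 4.5 gives $p_{n+1}>2$.

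*Finding the last key takes more than $n\ell$ queries.* Consider an algorithm that makes $n\ell$ queries, and divide them into $n$ consecutive stages of $\ell$ queries each. We may assume that all queries satisfy $\|z\|\le44$, since $f$ vanishes near all other points. We may assume the same of the output.

Let $f^{(i)}$ be obtained from $f$ by replacing $\phi_i$ and all the $p_j$ with $j>i$ by zero. In a modified experiment, answer the queries of stage $i$ using $f^{(i)}$. The function $f^{(i)}$ depends only on the data of rounds $1,\dots,i$ and on the keys $k^2,\dots,k^i$.

In this experiment, the history before stage $i$ is independent of $(P^i,Z^i)$. During stage $i$, these data enter only through the derivatives of $P^i+Z^i$ up to order $q$ at the queried points $y^i$. By Lemma 4.3, with probability at least $1-\iota$, the function $\phi_i$ vanishes near every query of stage $i$.

The queries of stage $i$ are also independent of the keys $k^j$ with $j>i$, and the output is independent of $k^{n+1}$. For a point that is independent of $k^j$, Markov's inequality bounds the probability of $|p_j|\ge1$ by $44^2/N$.

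Take $N$ large, and recall that $n\iota$ is small. With probability at least $9/10$, all of the following then hold:

- the instance is admissible;
- for every $i$, the functions $f$ and $f^{(i)}$ coincide near every query of stage $i$;
- the output has $|p_{n+1}|<1$.

On this event the true experiment coincides with the modified one, and the output is not a $(\frac12,\varepsilon_1,\varepsilon_2)$-SOCP. By averaging, there is a fixed admissible instance on which the algorithm fails with probability at least $9/10$.

*Choice of the scale.* For small $r$, the number $n\ell$ is at least a constant times $r^{-s-1}$. For $q=2$, use case I with $r=(\varepsilon_1/c_4)^{1/3}$ or case II with $r=(\varepsilon_2/c_4)^{1/2}$, whichever gives the smaller $r$. Both choices meet the conditions on the tolerances, because $\varepsilon_1\le\varepsilon_2\le c_4$. For $q\ge3$, use case III with

$$r=\max\big\{(\varepsilon_1/c_4)^{1/q},\ (\varepsilon_2/c_4)^{1/(q-1)}\big\}.$$

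In each case, $r^{-s-1}$ is at least a constant times $T$. ∎

**Remark 4.1.** The proof uses (4.6) for an arbitrary scalar $\mu$. The lower bound therefore also holds for the weaker notion of criticality in which any Lagrange multiplier is allowed.

## 5 Conclusion and discussion

Under A1–A5, the dimension-free cost of an $(\varepsilon,\varepsilon,\varepsilon)$-SOCP is $\Theta(\varepsilon^{-2})$ queries of order two. Fletcher's augmented Lagrangian attains this rate using bounds on five derivatives of the data. The exponent cannot be improved by bounding all derivatives, by randomization, or by restricting to the unit sphere.

The three chains suggest why order two is special. A cubic term is invisible to a Hessian at the origin, but it can only remain harmless at scale $r$ in flat directions if its coefficient is of order $r$. Otherwise step (d) of Algorithm 2 turns it into a large decrease. A hidden term of degree four or more can keep a coefficient of order one, because a known quartic confines it.

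The results have limitations. For $q\ge3$, our bounds match only at balanced tolerances. In particular, we do not know whether third derivatives improve on $\varepsilon^{-2}$ when $\varepsilon_1=\varepsilon_2=\varepsilon$. The method for $q\ge3$ minimizes a polynomial model globally, and that work is not counted. Our algorithms use the constants of the problem class. Finally, Lemma 4.3 takes the dimension exponentially large in a power of $1/r$, so Theorem 4.1 says nothing about a fixed dimension.

## A Related work

**Complexity in constrained optimization.** Cartis et al. (2019) reach a scaled notion of second-order criticality in $\mathcal O(\varepsilon^{-3})$ evaluations. Xie and Wright (2021) and He et al. (2023) analyse augmented Lagrangian methods with unscaled conditions. Dimou and O'Neill (2026) and Pei et al. (2026) obtain the rates of cubic regularization under equality constraints. These works need less smoothness than Theorem 3.3. Hamaguchi et al. (2026) prove lower bounds that survive higher smoothness in a different model, where a convex set is accessed through projections.

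**Using more smoothness than the oracle reveals.** The exponents of Theorem 3.3 for $q\ge3$ are known without constraints (Birgin et al., 2017; Cartis et al., 2020). Our proof for that case transfers their argument through Lemma 2.2. For convex functions, Nesterov (2021) showed that Hessians suffice to implement third-order methods, and arXiv:2612.25554 studies the optimal complexity in that setting.

The gain in Lemma 3.1 from a bounded fourth derivative is known (Carmon et al., 2017; Yu et al., 2018). The principle of turning the failure of a convex method into descent is due to Carmon et al. (2017). Algorithm 2 applies it to Newton's method with the inexact Hessians of Fletcher's function, and it charges the Newton steps to the size of the failure.

**Lower bounds.** Chains of hidden directions come from Carmon et al. (2020), and Arjevani et al. (2020) adapt them to second-order points. Those deterministic-oracle bounds apply to methods of every order, so their exponents tend to $1$ as more derivatives are bounded. Lower bounds that persist under arbitrary finite smoothness are known for first-order methods (Carmon et al., 2021; Zhou, 2026; Zhang et al., 2026). We are not aware of earlier matching bounds of this kind for nonconvex problems and methods of order two or more.

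A path surrounded by a slope that leads back to its start is a classical device (Aldous, 1983; Vavasis, 1993). The truncated likelihood-ratio recursion in Lemma 4.3 follows the approach of Simchowitz et al. (2018) for matrices.

## B Proof of Lemma 4.4

Let $b(t)=\exp(-1/(4-t^2))$ for $|t|<2$, and $b(t)=0$ otherwise. Let $\Gamma(\tau)$ be the unit vector proportional to $(b(2\tau-j))_{-20\le j\le2n+20}$. Parameters at distance at least $2$ give disjoint supports, which proves the orthogonality.

We have $(\log b)''<0$ on $(-2,2)$. Thus the ratio of coordinate $j+1$ to coordinate $j$ has a positive derivative on the whole interval where both are nonzero. Every $\tau$ lies in such an interval, so $\Gamma$ is an injective immersion.

Adding $1/2$ to $\tau$ only shifts the coordinates. By compactness, the derivatives of $\Gamma$ are therefore bounded independently of $n$. For the same reason, there is $c>0$ independent of $n$ with

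$$\|\Gamma'(\tau)\|\ge c,\qquad\|\Gamma(\tau)-\Gamma(\tau')\|\ge c\min\{1,|\tau-\tau'|\}.$$

Suppose that $w$ has two representations, with parameters $\tau$ and $\tau'$. For small $\rho$, this implies $|\tau-\tau'|\le4\rho/c$. The function $t\mapsto\langle w,\Gamma'(t)\rangle$ vanishes at both parameters. Between them, its derivative is $-\|\Gamma'(t)\|^2+\mathcal O(\rho)<0$. Hence $\tau=\tau'$.

The implicit function theorem, applied to $\langle w,\Gamma'(\tau)\rangle=0$, shows that the tube is open and that

$$\nabla\tau=\frac{\Gamma'(\tau)}{\|\Gamma'(\tau)\|^2-\langle\nu,\Gamma''(\tau)\rangle}.$$

For small $\rho$, the denominator lies between $\frac12\|\Gamma'(\tau)\|^2$ and $2\|\Gamma'(\tau)\|^2$. This gives $\langle\nabla\tau,\Gamma'(\tau)\rangle\ge\frac12$. Differentiating the formula repeatedly bounds all derivatives of $\tau$, and hence of $\nu=w-\Gamma(\tau)$. ∎
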